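\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{Robust PCA at All Scales:\\ Fast Matrix Compression without Knowing the Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust PCA writes a matrix as low rank plus sparse, and subsampling solves it in nearly linear time when the rank is small. Kernel matrices, Green's functions and hierarchical matrices have full rank. Only their blocks between well-separated groups of indices have a small rank $r$. Fast multipole and hierarchical methods compress such a $d\times d$ matrix to $\Ot(rd)$ parameters, provided that they are told the groups. We prove that this information is not needed. Given only the entries, with rows and columns in arbitrary order, our algorithm finds a representation with $\Ot(rd)$ parameters in time $\Ot(rd^2)$, with polylogarithmic dependence on the accuracy. The result covers every hidden point set of bounded doubling dimension and every hidden tree, and it assumes no incoherence, symmetry, definiteness or decay. The algorithm is also robust and can subsample. If an $\alpha$ fraction of each row and column is corrupted, it reads $\Ot(d/\alpha)$ entries, runs in time $\Ot(rd/\alpha)$, and recovers all but an $\Ot(\alpha r)$ fraction of the matrix. For constant $r$, this number of entries is optimal up to logarithmic factors.
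\end{abstract}

\section{Introduction}

\emph{Robust principal component analysis} (robust PCA) seeks a short description of a matrix $Y\in\R^{d\times d}$ as a low-rank matrix plus a few arbitrary entries in each row and column. Yi, Park, Chen and Caramanis~\cite{YPCC} showed that such a description can be computed in roughly the time of a truncated singular value decomposition (SVD), and even in time nearly linear in $d$ from a sample of the entries.

Many large matrices have this form at every scale, without having low rank. The interactions among $d$ points in space consist of a low-rank far field and a sparse near field, and the near field splits again in the same way. The fast multipole method~\cite{GR} and hierarchical matrices~\cite{Hackbusch} use this structure to store and apply the matrix in nearly linear time. They need the positions of the points, or a tree of clusters derived from them. The SVD needs no such help, since it finds low rank from the entries alone.

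This paper shows that multiscale structure can also be found from the entries alone. Up to logarithmic factors, the description is as short as the one obtained with the geometry, and it is computed in the time of a truncated SVD. The method tolerates gross corruptions, and it runs in nearly linear time if a small constant fraction of the entries may be missed.

\subsection{The Model and Related Work}

We observe $Y=M^*+S^*$, where $S^*$ has at most $\alpha d$ nonzero entries in each row and column. In robust PCA~\cite{CLMW,CSPW}, $M^*$ has rank $r$ and incoherence $\mu$. Exact recovery is then possible for $\alpha=O(1/(\mu r))$~\cite{HKZ,NNSAJ}. For bounded condition number, the gradient method of~\cite{YPCC} tolerates $\alpha=O(1/(\mu r^{1.5}))$ and takes time $\Ot(rd^2)$, or $\Ot(\mu^3r^4d)$ with subsampling. Cherapanamjeri et al.~\cite{CGJ} combine subsampling with the optimal order of $\alpha$.

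We replace low rank by a weaker assumption. After a small fraction of its indices is removed, every submatrix of $M^*$ splits into two groups that interact with low rank. The groups are unknown. Existing guarantees for robust PCA do not reach this model. If a balanced hierarchical matrix with blocks of rank $k$ is cut off at clusters of size $\alpha d$, the resulting low-rank part has rank of order $k/\alpha$. The product of rank and sparsity is therefore of order $k$ at every scale.

When the clusters are known, much has been proved. Hierarchical representations can be built from matrix-vector products~\cite{LLY,LM}, with near-optimal error~\cite{CKHMMP,Yesypenko}. Ong and Lustig~\cite{OL} extend convex robust PCA to a prescribed multiscale partition.

The closest works treat unknown clusters. The geometry-oblivious fast multipole method of Yu, Levitt, Reiz and Biros~\cite{GOFMM} clusters the indices of a positive definite matrix by distances between its Gram vectors. Parshakova, Hastie, Darve and Boyd~\cite{PHDB} search for a partition by spectral and greedy steps. Both are heuristics, and they are not guaranteed to find the structure when it exists. For exact ranks and a hidden tree, the task is to approximate a branch decomposition, which the algorithm of Oum and Seymour~\cite{OS} does in time exponential in the rank. That formulation excludes noise. It also gives no nearly linear representation for points in two or more dimensions, where adjacent clusters interact with polynomially large rank. We know of no earlier polynomial-time algorithm that guarantees nearly linear size for the geometric class considered here, even when $S^*=0$.

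\subsection{Our Contributions}

\begin{enumerate}
\item We give a way to turn rank into a graph. Any submatrix of large numerical rank yields a weighted graph on its rows and columns, and only a small part of the weight crosses any low-rank cut (Lemma~\ref{lem:key}). No condition on the singular vectors is needed.

\item We use these graphs to find a low-rank cut. Each unsuccessful candidate produces a graph, and a gradient step on that graph produces the next candidate. Polylogarithmically many steps suffice (Theorem~\ref{thm:split}).

\item We obtain a robust multiscale decomposition with $\Ot(rd)$ parameters from $\Ot(d/\alpha)$ entries in time $\Ot(rd/\alpha)$ (Theorem~\ref{thm:main}). For constant $r$ we prove a matching lower bound on the number of entries (Theorem~\ref{thm:lower}).

\item As a consequence, a matrix that satisfies the far-field condition of the fast multipole method for \emph{some} unknown point set can be converted, in nearly quadratic time, into a nearly linear-time multiplication routine (Corollary~\ref{cor:fmm}).
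\end{enumerate}

Several ingredients come from earlier work. The search for a cut adapts the cut-matching game of Khandekar, Rao and Vazirani~\cite{KRV}, with a treatment of unbalanced vectors in the spirit of Orecchia and Vishnoi~\cite{OV}. Our estimator is a regularized skeleton decomposition~\cite{GTZ}. Ridge leverage scores and the downweighting of influential rows appear in~\cite{CMM,CLMMPS}. Postponing a few rows and columns is used for matrix completion in~\cite{KLLST}. The stability of resolvents under low-rank changes is a standard device in random matrix theory.

\subsection{Organization and Notation}

Section~\ref{sec:setup} defines the model, Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:results} states their guarantees. Sections~\ref{sec:proofs} and~\ref{sec:technical} contain the proofs.

We write $\|E\|$, $\|E\|_F$, $\|E\|_\infty$ and $\|E\|_0$ for the operator norm, the Frobenius norm, the largest absolute entry and the number of nonzero entries of $E$. Graphs are undirected and have nonnegative weights. The total weight of $G$ is $|G|$, the sum of the degrees in a vertex set $H$ is $\deg_G(H)$, and the weight leaving $H$ is $\cut_G(H)$. Running times count operations in exact real arithmetic, with cubic cost for a dense SVD.

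\section{Problem Setup}\label{sec:setup}

We call the rows and columns \emph{sites}, and we treat row $i$ and column $i$ as different sites. A \emph{block} is a product $I\times J$ of nonempty sets of rows and columns, which need not be consecutive. Its sites carry the probability measure
\[
\nu_i=\frac1{2|I|}\quad(i\in I),\qquad \nu_j=\frac1{2|J|}\quad(j\in J).
\]
We refer to $\nu(A)$ as the \emph{mass} of $A$. Two disjoint sets of sites $A,B$ determine two \emph{cross rectangles}, $(A\cap I)\times(B\cap J)$ and $(B\cap I)\times(A\cap J)$. Fix a constant $\gamma\in(0,1/2]$.

\begin{definition}
A matrix $M$ is \emph{$(r,\eta,\xi)$-separable} if the sites of every block can be partitioned into $A^*,B^*,X^*$ so that
\[
\nu(A^*)\ge\gamma,\qquad \nu(B^*)\ge\gamma,\qquad \nu(X^*)\le\eta,
\]
and on each cross rectangle of $A^*,B^*$, the matrix $M$ is entrywise within $\xi$ of a matrix of rank at most $r$.
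\end{definition}

The next proposition, proved in Section~\ref{sec:examples}, gives the main examples.

\begin{proposition}\label{prop:examples}
\emph{(a) Hidden tree.} Let $\mathcal T$ be a family of sets of sites, any two of which are nested or disjoint. Let $M=\sum_{H\in\mathcal T}M_H$, where $M_H$ is supported on the rows and columns in $H$. Suppose that $\sum_{H\ni v}\rank(M_H)\le r$ for every site $v$. Then $M$ is $(r,0,0)$-separable with $\gamma=1/4$.

\emph{(b) Hidden geometry.} Consider a finite metric space in which every closed ball is covered by $2^D$ closed balls of half the radius, where $D\ge1$. Place the rows at distinct points and the columns at distinct points. Suppose that for every ball, the submatrix of $M$ with rows in the ball and columns outside the concentric ball of twice the radius is entrywise within $\xi$ of a matrix of rank at most $k$, where $k\ge1$. Suppose the same with rows and columns exchanged. Then for every integer $q\ge1$, the matrix $M$ is $(k(12q)^D,1/q,\xi)$-separable with $\gamma=4^{-D}/2$.
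\end{proposition}

Part (a) includes all matrices of rank $r$, as well as hierarchical off-diagonal low-rank and multilevel low-rank matrices under unknown permutations. Part (b) is the usual far-field condition. For example, the multipole expansion gives $k=O(\log^2(1/\xi))$ for the Coulomb kernel on points in $\R^3$ at mutual distance at least one. Polylogarithmic far-field ranks are known for many other kernels and for elliptic Green's functions~\cite{Hackbusch}. The condition does not require the size of an entry to say anything about distance.

\paragraph{Assumptions.} Let $d\ge2$, $\xi\in(0,1/2]$ and $\alpha\in[1/d,1]$, and let $r\ge1$ be an integer. Put
\[
s=\alpha d,\qquad \ell=\log(d/\xi),\qquad L=\lceil C_0\ell\rceil,
\]
where $C_0$ is a sufficiently large constant depending only on $\gamma$. We assume that $Y=M^*+S^*$, where
\begin{enumerate}
\item[(i)] $\|M^*\|_\infty\le1$, and $M^*$ is $(r,L^{-28},\xi)$-separable;
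\item[(ii)] $S^*$ has at most $s$ nonzero entries, of any magnitude, in each row and column.
\end{enumerate}
The algorithm knows $r,\alpha,\xi,\gamma$ and chooses which entries to read. The matrix $Y$ does not depend on its random choices. The letters $C,c$ denote positive constants that may depend on $\gamma$ but not on $C_0$, and $\Ot(\cdot)$ hides powers of $L$.

\section{Algorithms}\label{sec:alg}

Algorithm~\ref{alg:split} splits one block into two groups and fits their interaction, setting a few sites aside. Algorithm~\ref{alg:main} applies it recursively and later returns to the sites that were set aside.

Let $\tau=\xi/\sqrt\alpha$. Whenever an entry of $Y$ is read, it is clipped to $[-1,1]$ and divided by $\tau$. Call the resulting matrix $\bar Y$. It equals $M^*/\tau$ off the support of $S^*$, and $\|\bar Y\|_\infty\le1/\xi$. We use the parameters
\begin{equation}\label{eq:param}
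\beta=L^{-2},\quad \delta=L^{-4},\quad \theta=L^{-11},\quad \Delta=L^{17},\quad R=L^{12}r,\quad n_0=L^{32}rs.
\end{equation}
The \emph{size} of a block $I\times J$ is $n=\max\{|I|,|J|\}$. For a block of size $n>n_0$ we put
\[
m=\lceil\sqrt{rn/s}\,\rceil,\qquad T=\lceil Ln/r\rceil,\qquad \omega_0=L^{12}n.
\]
Then $R/\delta\le m\le n$ and $m^2\le4rn/s$. If a loop below exhausts its allowed repetitions, the whole algorithm aborts.

\paragraph{From Rank to Graphs.} Let $\psi(t)=t/(1+t^2)$. For a matrix $Z$ with SVD $\sum_l\sigma_lp_lq_l^\top$, define
\begin{equation}\label{eq:w}
\psi(Z)=Z(\Id+Z^\top Z)^{-1}=\sum_l\psi(\sigma_l)p_lq_l^\top,\qquad
w(Z)_{ab}=\sum_{k=0}^{K}\big(\psi(2^{-k}Z)_{ab}\big)^2,
\end{equation}
where $K=\lceil\log_2(d/\xi)\rceil$. We view $w(Z)$ as a bipartite graph. Its total weight measures the numerical rank of $Z$. If $Z$ is block diagonal plus rank $r$, then $\psi(Z)$ is block diagonal plus rank $O(r)$. Since $\psi(Z)$ also has bounded norm, its squared entries outside the diagonal blocks sum to $O(r)$. A matrix of rank much larger than $r$ thus tells us which of its rows and columns belong together.

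Given $P\subseteq I$ and $Q\subseteq J$, a \emph{sample} of $(P,Q)$ is formed by drawing $i_1,\dots,i_m\in I$ and $j_1,\dots,j_m\in J$ independently and uniformly, and setting
\[
Z_{ab}=\bar Y_{i_aj_b}\,\mathbf 1\{i_a\in P,\ j_b\in Q\}.
\]
The \emph{graph of the sample} has an edge of weight $w(Z)_{ab}$ between $i_a$ and $j_b$ for each $a,b$, and parallel edges are added. To save time, the algorithm uses the approximate weights given by Lemma~\ref{lem:fast}.

\paragraph{Probing a Rectangle.} The procedure $\textsc{Probe}(P,Q)$ either accepts a slightly smaller rectangle or returns a graph. It repeats the following steps at most $L^{13}/2$ times.
\begin{enumerate}
\item Draw fresh samples of $(P,Q)$ and add up their graphs, until the total weight reaches $\omega_0$ or $T$ samples have been drawn. Let $G$ be the sum and $\omega=|G|$. If $\omega<\omega_0$, accept $(P,Q)$ and stop.
\item Let $H=\{v:\deg_G(v)>\Delta\omega\nu_v\}$. If $\deg_G(H)\le\theta\omega$, delete the edges that meet $H$, divide the weights by $\Delta\omega$, and return the resulting graph.
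\item Otherwise remove the sites of $H$ from $P$ and $Q$.
\end{enumerate}
The removal of heavy sites has a purpose similar to the projection onto incoherent factors in~\cite{YPCC}.

\paragraph{Fitting a Rectangle.} The procedure $\textsc{Fit}(P,Q)$ draws $m_1,m_2$ independently and uniformly from $\{0,\dots,m-1\}$, and then draws a sample $Z$ with $m_1$ rows and $m_2$ columns. Let $\mathbf u_i$ be the row that $i\in I$ would add to $Z$, and let $\mathbf v_j$ be the column that $j\in J$ would add. Put
\[
h_i=\mathbf u_i^\top(\Id+Z^\top Z)^{-1}\mathbf u_i,\qquad
h_j=\mathbf v_j^\top(\Id+ZZ^\top)^{-1}\mathbf v_j.
\]
The procedure makes at most $L$ independent trials and keeps the first one in which
\begin{equation}\label{eq:accept}
\#\{l:\sigma_l(Z)>1\}\le R\qquad\text{and}\qquad\sum_v\nu_v\min\{1,h_v\}\le R/m.
\end{equation}
It removes the sites with $h_v>1$. The other entries are predicted by
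\[
\mathbf v_j^\top\psi(Z)\mathbf u_i=\langle\mathbf a_i,\mathbf b_j\rangle,\qquad
(\mathbf a_i)_l=\sqrt{\psi(\sigma_l)}\,\langle q_l,\mathbf u_i\rangle,\quad
(\mathbf b_j)_l=\sqrt{\psi(\sigma_l)}\,\langle p_l,\mathbf v_j\rangle.
\]
To shorten these vectors, we keep the coordinates with $\sigma_l>1$ and multiply the remaining part by one common matrix with $R$ rows and independent $N(0,1/R)$ entries. The inner products of the shortened vectors form the \emph{fit} $\widehat M$, which has rank at most $2R$. Its error is
\[
\err=\sum_{i,j}\min\{1,(\bar Y_{ij}-\widehat M_{ij})^2\},
\]
where the sum is over the remaining part of $P\times Q$.

\paragraph{Gradient Steps on the Sites.} Equip functions on the sites with the inner product $\langle x,y\rangle_\nu=\sum_v\nu_vx_vy_v$ and the associated norm $\|x\|_\nu$. Call a graph \emph{admissible} if $\deg_G(v)\le\nu_v$ for every $v$. Its energy, and the gradient step of length $1/4$ on that energy, are
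\[
\En_G(x)=\sum_{\{u,v\}}G_{uv}(x_u-x_v)^2,\qquad
(W_Gx)_u=x_u-\frac1{2\nu_u}\sum_vG_{uv}(x_u-x_v).
\]
Algorithm~\ref{alg:split} applies all previous steps to a random function and sorts the result to obtain a candidate cut.

\begin{algorithm}[H]
\caption{Splitting a block}\label{alg:split}
\begin{algorithmic}[1]
\Require A block $I\times J$ of size $n>n_0$.
\State $W\gets\Id$, stored as a list of factors.
\For{at most $L^{27}$ rounds}
\State Draw $L$ standard Gaussian vectors $g$ in $\{g:\langle g,\mathbf 1\rangle_\nu=0\}$, with respect to $\langle\cdot,\cdot\rangle_\nu$.
\State Let $y$ be the longest of the vectors $Wg$, and set $x\gets y/\|y\|_\nu$.
\State $z_-\gets\min\{z:\nu(x\le z)\ge\beta\}$, \ $z_+\gets\max\{z:\nu(x\ge z)\ge\beta\}$.
\If{$z_+-z_-\le1/2$}
\State Let $G$ have weight $\nu_u\nu_v$ on each pair with $x_u$ or $x_v$ outside $[z_-,z_+]$.\label{line:out}
\Else
\State Choose $(z,z+\delta/2)\subseteq[z_-,z_+]$ with $\nu(z<x<z+\delta/2)\le\delta$.\label{line:gap}
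\State $A\gets\{x\le z\}$, \ $B\gets\{x\ge z+\delta/2\}$. Run \textsc{Probe} on both cross rectangles.
\If{both calls accept}
\State Run \textsc{Fit} on the two accepted rectangles.
\State Delete from $A$ and $B$ the sites removed by these four calls.
\State \Return $A$, $B$ and the two fits, restricted to their cross rectangles.
\EndIf
\State Let $G$ be a graph returned by one of the two calls.\label{line:graph}
\EndIf
\State $W\gets W_GW$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Multiscale robust PCA}\label{alg:main}
\begin{algorithmic}[1]
\Require A block $I_0\times J_0$, initially the whole matrix.
\Statex \emph{Phase I: Recursive splitting.}
\State Start with a list that contains $I_0\times J_0$.
\While{the list is not empty}
\State Take a block off the list. If its size is at most $n_0$, record it as a \emph{leaf}.
\State Otherwise run Algorithm~\ref{alg:split} and record its two fits. Mark the sites outside $A\cup B$ as postponed. Add the block with sites $A$ and the block with sites $B$ to the list, omitting any that has no rows or no columns.
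\EndWhile
\Statex \emph{Phase II: Postponed rows and columns.}
\State Let $I'$ and $J'$ be all the rows and columns postponed in Phase I.
\State Restrict the fits and leaves of Phase I to $(I_0\setminus I')\times(J_0\setminus J')$.
\State Call Algorithm~\ref{alg:main} on $I'\times J_0$ and on $(I_0\setminus I')\times J'$, omitting empty products.
\Ensure The sum $UV^\top$ of all fits from all calls, with their factors padded by zeros and placed side by side.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:results}

Assumptions (i) and (ii) are in force in Theorems~\ref{thm:split} and~\ref{thm:main}.

\subsection{Analysis of Algorithm~\ref{alg:split}}

The first theorem, proved in Section~\ref{sec:split}, says that a good cut is found. It need not be close to the hidden cut, which is in general not unique.

\begin{theorem}[One split]\label{thm:split}
Let $I\times J$ have size $n>n_0$. Any output of Algorithm~\ref{alg:split} satisfies
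\[
\nu(A)\le1-\beta,\qquad \nu(B)\le1-\beta,\qquad \nu(A\cup B)\ge1-5\delta.
\]
There is an event $\mathcal G$ of probability at least $1-d^{-3}$ on which the algorithm does not abort, reads $\Ot(n^2/s)$ entries, and runs in time $\Ot(rn^2/s)$. The total error of its two fits satisfies
\[
\E[\mathbf 1_{\mathcal G}\err]\le CL^{12}s\min\{|I|,|J|\}.
\]
\end{theorem}

\subsection{Analysis of Algorithm~\ref{alg:main}}

Our main result is proved in Section~\ref{sec:main}.

\begin{theorem}[Multiscale decomposition]\label{thm:main}
With probability at least $9/10$, Algorithm~\ref{alg:main} reads $\Ot(d/\alpha)$ entries, runs in time $\Ot(rd/\alpha)$, and returns $U,V$ with
\[
\|U\|_0+\|V\|_0\le16L^{16}rd
\]
such that $M^*=UV^\top+S+N$ for some $S,N$ with
\[
\|S\|_0\le CL^{33}\alpha r\,d^2,\qquad \|N\|_F\le CL^8\,d\xi,\qquad \|N\|_\infty\le\xi/\sqrt\alpha.
\]
\end{theorem}

Outside the support of $S$, the root mean square error is within a polylogarithmic factor of the model error $\xi$. One more pass over the matrix makes the sparse part explicit. This gives the following result, proved in Section~\ref{sec:fmm}.

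\begin{corollary}[Fast multipole compression without geometry]\label{cor:fmm}
Let $\|M^*\|_\infty\le1$, and let $M^*$ satisfy the condition of Proposition~\ref{prop:examples}(b) with rank $k$, accuracy $\xi$ and constant $D$. Let $Y$ differ from $M^*$ in at most $s$ entries of each row and column, where $1\le s\le d$. Given only $Y,k,\xi,D,s$, one can compute in time $\Ot(kd^2)$, with probability at least $9/10$, matrices $U,V,S$ with $\Ot(ksd)$ nonzero entries in total such that
\[
\|Y-UV^\top-S\|_F=\Ot(d\xi).
\]
The same holds for the matrices of Proposition~\ref{prop:examples}(a), with $r$ in place of $k$.
\end{corollary}

For a clean matrix we take $s=1$. The representation then has size $\Ot(kd)$, and each later matrix-vector product takes time $\Ot(kd)$. Here the power of $L$ depends on $D$.

The next theorem, proved in Section~\ref{sec:lower}, explains why the number of entries read grows as $\alpha$ decreases.

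\begin{theorem}[Lower bound]\label{thm:lower}
Let $q\ge20$ divide $d$. There is a distribution on $(1,0,0)$-separable matrices with entries in $\{0,1\}$, for $\gamma=1/4$, with the following property. If an algorithm reads at most $dq/40$ entries, then with probability at least $3/5$ its output is wrong by at least $1/2$ in at least $d^2/(2q)$ positions.
\end{theorem}

\begin{remark}[Time and sample complexity]
For constant $r$ and $\xi=1/d$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that about $d/\varepsilon$ entries, up to logarithmic factors, are sufficient and necessary to recover all but an $\varepsilon$ fraction of the matrix. At $\alpha=1/d$ the running time is $\Ot(rd^2)$, the bound obtained in~\cite{YPCC} for incoherent matrices of rank $r$. When $\alpha r$ is inverse polylogarithmic, the algorithm reads $\Ot(rd)$ entries and takes time $\Ot(r^2d)$. Unlike the Bernoulli sampling of~\cite{YPCC}, our sampling is adaptive.
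\end{remark}

\begin{remark}[Robustness]
Theorem~\ref{thm:main} is informative for $\alpha$ up to $1/r$, within logarithmic factors. Exact recovery of $M^*$ is impossible in this model, because a block diagonal matrix with all-ones blocks of size $\alpha d$ can serve either as $M^*$ or as $S^*$. An error on a fraction of order $\alpha$ is therefore unavoidable. We do not know whether the additional factor $r$ in $\|S\|_0$ can be removed.
\end{remark}

\begin{remark}[Limitations]
The output is a partition into low-rank rectangles, that is, a mosaic in the sense of~\cite{Tyrtyshnikov}. The rectangles need not come from a single tree, and the hidden points are not recovered. The powers of $L$ are large and have not been optimized. The results are asymptotic, and we report no numerical experiments.
\end{remark}

\section{Proofs}\label{sec:proofs}

We use two substitutes for rank,
\[
\Phi(Z)=\log\det(\Id+Z^\top Z),\qquad
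\rho(Z)=\sum_l\min\{1,\sigma_l^2\}=\min_F\big(\rank F+\|Z-F\|_F^2\big).
\]
The last equality is the Eckart--Young theorem. Neither quantity increases when $Z$ is multiplied on either side by a contraction. We also use the skew-symmetric matrix $\K(Z)$ and its resolvent,
\begin{equation}\label{eq:res}
\K(Z)=\begin{pmatrix}0&Z\\-Z^\top&0\end{pmatrix},\qquad
(\Id+\K(Z))^{-1}=\begin{pmatrix}(\Id+ZZ^\top)^{-1}&-\psi(Z)\\ \psi(Z)^\top&(\Id+Z^\top Z)^{-1}\end{pmatrix}.
\end{equation}
We have $\log\det(\Id+\K(Z))=\Phi(Z)$, and $\|(\Id+\K)^{-1}\|\le1$ for every skew-symmetric $\K$.

A block is split only if $d>L^{32}$. Every union bound below therefore involves at most $d^{C}$ events, with $C$ independent of $C_0$. We say that an event holds \emph{with high probability} if it fails with probability at most $d^{-C'}$, where $C'$ is a constant large enough for these union bounds.

\subsection{Proof of Theorem~\ref{thm:split}}\label{sec:split}

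Fix a partition $A^*,B^*,X^*$ of the block as in the definition of separability. For $P\subseteq I$ and $Q\subseteq J$, let $f(P,Q)=\E\,\Phi(Z)$, where $Z$ is a sample of $(P,Q)$. The next two lemmas are proved in Sections~\ref{sec:probe} and~\ref{sec:fit}.

\begin{lemma}[Probe]\label{lem:probe}
A call to \textsc{Probe} removes sites of mass at most $\delta$. With high probability it does not abort, reads $\Ot(n^2/s)$ entries, takes time $\Ot(rn^2/s)$, and has one of two outcomes:
\begin{enumerate}
\item[(a)] it accepts a pair $(P,Q)$ with $f(P,Q)\le R/8$;
\item[(b)] it returns an admissible graph $G$ with edges in $P\times Q$, such that
\[
|G|\ge\frac1{2\Delta},\qquad \cut_G(A^*)\le\frac{C\ell\theta}{\Delta}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Fit]\label{lem:fit}
A call to \textsc{Fit} removes sites of mass at most $\delta$, reads $\Ot(n^2/s)$ entries, and takes time $\Ot(rn^2/s)$. If $f(P,Q)\le R/8$, it aborts with probability at most $2^{-L}$, and conditionally on not aborting, $\E\err\le CR|I||J|/m^2$.
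\end{lemma}

The interval in line~\ref{line:gap} exists, because $[z_-,z_+]$ then contains $1/\delta$ disjoint open intervals of length $\delta/2$. Both $A$ and $B$ initially have mass at least $\beta$, so each has mass at most $1-\beta$. The gap and the four final calls remove mass at most $5\delta$. This proves the first assertion. The main task is to bound the number of rounds.

\paragraph{Energy and cut of one graph.} The graph in line~\ref{line:out} is admissible and has total weight at most $2\beta$. Since $x$ has mean zero and norm one, $\sum_{\{u,v\}}\nu_u\nu_v(x_u-x_v)^2=1$. Pairs with both values in $[z_-,z_+]$ contribute at most $1/8$ to this sum, so $\En_G(x)\ge1/2$.

Every edge of the graph in line~\ref{line:graph} joins $A$ to $B$. By Lemma~\ref{lem:probe}, its energy is at least $\delta^2/(8\Delta)$, and the ratio of $\cut_G(A^*)$ to its energy is at most $C\ell\theta/\delta^2=C\ell L^{-3}$. For large $C_0$, both kinds of graph thus satisfy
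\begin{equation}\label{eq:ratio}
\En_G(x)\ge L^{-25}/8,\qquad \cut_G(A^*)\le4L^{-2}\En_G(x).
\end{equation}

\paragraph{Upper bound on the potential.} Let $\Pi=\E_g\|Wg\|_\nu^2$, where $W$ is held fixed. This is the squared Hilbert--Schmidt norm of $W$ on mean-zero functions. Initially $\Pi\le2d$.

For admissible $G$, the operator $W_G$ is a self-adjoint Markov operator, so it preserves means. Also $\En_G(y)\le2\|y\|_\nu^2$ and $\langle y,W_Gy\rangle_\nu=\|y\|_\nu^2-\frac12\En_G(y)$ for every $y$. Hence $0\preceq W_G\preceq\Id$, and $\|W_Gy\|_\nu^2\le\|y\|_\nu^2-\frac12\En_G(y)$. The update of $W$ therefore lowers $\Pi$ by at least
\[
\frac12\sum_{\{u,v\}}G_{uv}\,\varsigma_{uv}^2,\qquad\text{where }\varsigma_{uv}^2=\E_g\big((Wg)_u-(Wg)_v\big)^2.
\]
Since $\E_g\|Wg\|_\nu^4\le3\Pi^2$, the Paley--Zygmund inequality gives $\|Wg\|_\nu^2\ge\Pi/2$ with probability at least $1/12$. With high probability, the selected vector $y$ therefore has $\|y\|_\nu^2\ge\Pi/2$. By Gaussian tail bounds it also satisfies $(y_u-y_v)^2\le C\ell\varsigma_{uv}^2$ for all pairs at once. On this event, whichever graph is chosen, $\Pi$ is multiplied by at most $1-c\En_G(x)/\ell$. If $\Sigma$ denotes the sum of the energies $\En_G(x)$ over the rounds so far, then
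\begin{equation}\label{eq:upper}
\Pi\le2d\exp(-c\Sigma/\ell).
\end{equation}

\paragraph{Lower bound on the potential.} Let $\chi=\mathbf 1_{A^*}-\nu(A^*)$, and write $\|y\|_{1,\nu}=\sum_v\nu_v|y_v|$. Then $\|\chi\|_{1,\nu}\ge\gamma$ and $\|\chi\|_\nu\le1/2$. Each $W_G$ is a contraction in $\|\cdot\|_{1,\nu}$ and satisfies $\|W_G\chi-\chi\|_{1,\nu}\le\cut_G(A^*)$. By telescoping and~\eqref{eq:ratio},
\[
\|W\chi-\chi\|_{1,\nu}\le4L^{-2}\Sigma.
\]
If $\Sigma\le\gamma L^2/8$, it follows that $\|W\chi\|_\nu\ge\|W\chi\|_{1,\nu}\ge\gamma/2$, and so $\Pi\ge\gamma^2$.

\paragraph{Conclusion.} By~\eqref{eq:upper}, the inequality $\Sigma\le\gamma L^2/8$ implies $\Sigma\le C\ell^2$. A round adds at most $2$ to $\Sigma$, and $C\ell^2+2\le\gamma L^2/8$ for large $C_0$. By induction, $\Sigma\le C\ell^2$ at all times. By~\eqref{eq:ratio}, at most $C\ell^2L^{25}<L^{27}$ rounds produce a graph, so the algorithm returns.

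Let $\mathcal G$ be the event that all the high-probability events above hold and that \textsc{Fit} does not abort. A graph from \textsc{Probe} has $\Ot(n^2/s)$ edges, and the step for a graph from line~\ref{line:out} can be applied in time $O(n)$. The bounds on time and on entries read now follow from the two lemmas. Finally, $R|I||J|/m^2\le L^{12}s|I||J|/n=L^{12}s\min\{|I|,|J|\}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

If $d\le n_0$, the whole matrix is a leaf, and we take $S=M^*$ and $N=0$. Assume that $d>n_0$.

\paragraph{One call.} If $A$ contains fractions $a_1$ and $a_2$ of the rows and columns of a block, then $a_1a_2\le\nu(A)^2\le(1-\beta)^2$. The same holds for $B$. Areas thus decrease geometrically, and Phase I has at most $L^2\log d+1\le L^3/10$ levels. Blocks on one level have disjoint sets of sites. Each postpones at most a $10\delta$ fraction of its rows and of its columns. Therefore
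\[
|I'|\le|I_0|/L,\qquad |J'|\le|J_0|/L.
\]
Every position in $(I_0\setminus I')\times(J_0\setminus J')$ lies in exactly one fit or leaf of this call. The two recursive calls partition the remaining positions. By induction, the fits and leaves of all calls partition the matrix.

\paragraph{All calls.} There are at most $\binom{a+b}{a}$ calls reached by $a$ recursions of the first kind and $b$ of the second. Each has at most $dL^{-a}$ rows and $dL^{-b}$ columns, so $a,b\le L-1$. The total number of rows over all calls is at most
\[
d\sum_{b=0}^{L-1}\sum_{a\ge0}\binom{a+b}{a}L^{-a}=d\sum_{b=0}^{L-1}(1-1/L)^{-b-1}\le4Ld.
\]
The same bound holds for columns. Summing over all blocks given to Algorithm~\ref{alg:split}, we obtain, in every execution,
\begin{equation}\label{eq:perimeter}
\sum(|I|+|J|)\le8L^4d.
\end{equation}

A split stores at most $2R(|I|+|J|)$ numbers, which gives the bound on $\|U\|_0+\|V\|_0$. There are at most $d^2$ splits, so all their events $\mathcal G$ hold with probability at least $1-1/d\ge19/20$. Since $n^2/s\le n/\alpha$, Theorem~\ref{thm:split} and~\eqref{eq:perimeter} give the bounds on time and on entries read.

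\paragraph{The error.} Apply Theorem~\ref{thm:split} to each split, conditionally on the past. By~\eqref{eq:perimeter}, the sum of the variables $\mathbf 1_{\mathcal G}\err$ has expectation at most $CL^{16}sd$. By Markov's inequality and the preceding paragraph, with probability at least $9/10$,
\begin{equation}\label{eq:total}
\sum_{(i,j)\text{ not in a leaf}}\min\{1,(\bar Y_{ij}-\widehat M_{ij})^2\}\le CL^{16}sd,
\end{equation}
where $\widehat M$ is the sum of the fits. The output is taken in the original units, so $UV^\top=\tau\widehat M$.

The leaves of one call have disjoint sets of rows, and each has at most $n_0$ columns. All leaves together thus contain at most $4Ldn_0=4L^{33}rsd$ positions. Let $\Omega$ consist of the positions that lie in a leaf, or have $|Y_{ij}|>1$, or have $|\bar Y_{ij}-\widehat M_{ij}|>1$. Then $|\Omega|\le CL^{33}rsd$. Let $N$ equal $Y-UV^\top$ outside $\Omega$ and zero on $\Omega$. Then $\|N\|_\infty\le\tau$, and~\eqref{eq:total} gives
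\[
\|N\|_F^2\le CL^{16}sd\tau^2=CL^{16}d^2\xi^2.
\]
The matrix $S=M^*-UV^\top-N$ is supported on the union of $\Omega$ and the support of $S^*$. \qed

\subsection{Proof of Corollary~\ref{cor:fmm}}\label{sec:fmm}

Proposition~\ref{prop:examples}(b) with $q=L^{28}$ gives assumption (i) with $r=\lceil k(12L^{28})^D\rceil=\Ot(k)$. In case (a), assumption (i) is immediate. Run Algorithm~\ref{alg:main} with $\alpha=s/d$. Each entry of $UV^\top$ is an inner product of length at most $2R$, so the set $\Omega$ of the previous proof can be computed in time $\Ot(rd^2)$. Let $S$ be the restriction of $Y-UV^\top$ to $\Omega$. Then $Y-UV^\top-S=N$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Divide the columns into $q$ fixed groups of equal size. Let each row be the indicator of a group chosen independently and uniformly. The matrix is separable by Proposition~\ref{prop:examples}(a). We may fix the random choices of the algorithm.

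Call a row \emph{resolved} if it is queried more than $q/2$ times, or if one of its first $\lfloor q/2\rfloor$ queries returns $1$. At most $d/20$ rows are of the first kind. Each of the first $\lfloor q/2\rfloor$ queries to a row finds that row's first $1$ with conditional probability at most $2/q$. The expected number of rows of the second kind is therefore at most $d/20$.

Call an output row \emph{accurate} if it is wrong by at least $1/2$ in fewer than $d/q$ positions. Two group indicators differ in $2d/q$ positions, so an output row is accurate for at most one group. Given all answers, the group of an unresolved row is uniform over at least $q/2$ possibilities. The expected number of accurate rows is thus at most $d/10+2d/q\le d/5$. By Markov's inequality, with probability at least $3/5$, at least $d/2$ rows are not accurate. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}\label{sec:examples}

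Fix a block, and give mass zero to the sites outside it.

(a) The members of $\mathcal T$ with mass above $1/2$ form a chain, so their matrices have total rank at most $r$. The maximal sets among the other members, together with singletons, partition the sites of the block into parts of mass at most $1/2$. Some union $A^*$ of parts has mass in $[1/4,1/2]$: take one part of mass at least $1/4$ if there is one, and otherwise add parts until the mass reaches $1/4$. Let $B^*$ be its complement. Only the members of the chain contribute to the cross rectangles.

(b) We use a standard ring separator argument; see, for example,~\cite{HM}. If $\min\{|I|,|J|\}\le1/\gamma$, take $A^*=I$ and $B^*=J$. The rank is then at most $1/\gamma\le12^D$. Otherwise every point has mass below $\gamma$. Choose a closed ball of mass at least $\gamma$ with the smallest possible radius $t>0$. The concentric ball of radius $2t$ is covered by $4^D$ balls of radius $t/2$, so its mass is at most $4^D\gamma=1/2$.

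Divide the region between these two balls into $q$ shells of width $t/q$, each including its outer boundary. One shell $X^*$ has mass at most $1/q$. Let $A^*$ and $B^*$ be the sites inside and outside it. They have masses at least $\gamma$ and $1/2$, and their distance exceeds $t/q$. Cover $A^*$ by at most $(12q)^D$ balls of radius at most $t/(3q)$, each of which meets $A^*$. The double of each ball misses $B^*$. Partition $A^*$ according to these balls, and combine the corresponding approximations of rank $k$. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}\label{sec:probe}

Let $\lambda(t)=t^2/(1+t^2)$. The \emph{leverage} of row $a$ of $Z$ is $\sum_l\lambda(\sigma_l)(p_l)_a^2$, and that of column $b$ is $\sum_l\lambda(\sigma_l)(q_l)_b^2$. For a set $X$ of rows and columns of $Z$, let $\Lambda_Z(X)$ be the sum of their leverages. We need three lemmas, which are proved in Section~\ref{sec:technical}.

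\begin{lemma}[Degrees]\label{lem:degree}
Let $\|Z\|\le d/\xi$.
\begin{enumerate}
\item[(a)] For every $X$, we have $\frac16\Lambda_Z(X)\le\deg_{w(Z)}(X)\le\frac43\Lambda_Z(X)$.
\item[(b)] We have $\frac34|w(Z)|\le\Phi(Z)\le C\ell|w(Z)|$ and $\rho(Z)\le12|w(Z)|$.
\item[(c)] Setting a set $X$ of rows to zero lowers $\Phi(Z)$ by at least $\Lambda_Z(X)$. If these rows are identical, then $\Lambda_Z(X)\le1$. Both statements also hold for columns.
\end{enumerate}
\end{lemma}

\begin{lemma}[Low-rank cuts are sparse]\label{lem:key}
Partition the rows and columns of any matrix $Z$ into $A,B,X$. Write $Z_{AB}$ for the submatrix with rows in $A$ and columns in $B$. Then
\[
\|\psi(Z)_{AB}\|_F^2+\|\psi(Z)_{BA}\|_F^2\le16\big(\rho(Z_{AB})+\rho(Z_{BA})\big)+64\Lambda_Z(X).
\]
\end{lemma}

\begin{lemma}[Computing the weights]\label{lem:fast}
Let $Z\in\R^{m\times m}$ with $m\le d$ and $\|Z\|\le d/\xi$. With high probability, in time $\Ot(m^2(1+|w(Z)|))$, one can compute nonnegative weights $\widetilde w$ that vanish on the zero rows and columns of $Z$ and satisfy $\sum_{a,b}|\widetilde w_{ab}-w(Z)_{ab}|\le\theta^2|w(Z)|$.
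\end{lemma}

The degrees of $G$ sum to $2\omega$, so $\nu(H)\le2/\Delta$. The total mass removed is thus at most $L^{13}/\Delta=\delta$. Every sample has norm at most $m/\xi\le d/\xi$, so the three lemmas apply. One repetition reads at most $Tm^2=\Ot(n^2/s)$ entries. Its samples have total weight $O(\omega_0+m)=\Ot(n)$, so it takes time $\Ot(m^2n)=\Ot(rn^2/s)$.

\paragraph{Concentration.} Consider one repetition, conditionally on the past. Let $t\le T$ be the number of samples drawn, and let $G^\circ$ be the sum of their exact graphs. By Lemma~\ref{lem:fast}, the weights of $G$ and $G^\circ$ differ by at most $2\theta^2\omega$ in total. For a set $X$ of sites, let $\mu(X)$ be its expected degree in the exact graph of one sample. In particular, $\mu(I)=\E|w(Z)|$.

We use the Chernoff bound in the following form. For independent copies of a variable in $[0,\kappa]$ with mean $\bar\mu$, with high probability, the sum of the first $t$ copies lies between $t\bar\mu/2-C\ell\kappa$ and $2t\bar\mu+C\ell\kappa$ for all $t\le T$ simultaneously.

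By Lemma~\ref{lem:degree}(a,c), a site has degree at most $4/3$ in one sample, even if it is drawn several times. Apply the Chernoff bound to each of the at most $2n$ sites and add the results. Since $\theta\omega_0=Ln$, we obtain for large $C_0$, and for all $X$ simultaneously,
\begin{equation}\label{eq:conc}
\frac{t\mu(X)}2-\frac{\theta\bar\omega}8\le\deg_G(X)\le2t\mu(X)+\frac{\theta\bar\omega}8,\qquad\text{where }\bar\omega=\max\{\omega,\omega_0\}.
\end{equation}
Taking $X=I$ gives $t\mu(I)\le3\bar\omega$. It also gives $t\mu(I)\ge\omega/3$ when $\omega\ge\omega_0$.

The sets $A^*,B^*,X^*$ induce a partition $A,B,X$ of the rows and columns of each sample. Put $\zeta=\rho(Z_{AB})+\rho(Z_{BA})$, so that $0\le\zeta\le m$. Each of the two submatrices is the sum of a matrix of rank at most $r$, a matrix supported on corrupted entries, and a matrix with entries at most $\xi/\tau=\sqrt\alpha$ in magnitude. The rank of the second term is at most its number of nonzero entries. By assumption (ii), at most a fraction $s/n$ of the block is corrupted. Since $\alpha\le s/n$,
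\[
\E\zeta\le2r+m^2s/n+m^2\alpha\le10r.
\]
With high probability, the sum over the $t$ samples therefore satisfies
\begin{equation}\label{eq:zeta}
\sum\zeta\le20Tr+C\ell m\le C\theta\omega_0.
\end{equation}

\paragraph{Acceptance.} If $\omega<\omega_0$, then $t=T$ and $\mu(I)\le3\omega_0/T\le3L^{11}r$. Lemma~\ref{lem:degree}(b) gives $f(P,Q)\le C\ell L^{11}r\le R/8$.

\paragraph{A returned graph.} The graph returned in Step 2 is admissible by the definition of $H$, and its weight is at least $(1-\theta)/\Delta$. Before deletion and rescaling,
\[
\deg_G(X^*)\le\deg_G(H)+\Delta\omega\,\nu(X^*)\le\theta\omega+L^{17}L^{-28}\omega=2\theta\omega.
\]
Hence $\deg_{G^\circ}(X^*)\le3\theta\omega$. Apply Lemma~\ref{lem:key} to $2^{-k}Z$ for $0\le k\le K$ and for every sample $Z$. Scaling down increases neither $\rho$ nor any leverage. By Lemma~\ref{lem:degree}(a) and~\eqref{eq:zeta}, the weight of $G^\circ$ between $A^*$ and $B^*$ is at most
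\[
C\ell\Big(\sum\zeta+\deg_{G^\circ}(X^*)\Big)\le C\ell\theta\omega.
\]
Adding the edges at $X^*$ and the difference between $G$ and $G^\circ$ gives $\cut_G(A^*)\le C\ell\theta\omega$. Division by $\Delta\omega$ proves (b).

\paragraph{Termination.} Suppose that Step 3 is reached. Then either the rows of $H$ or its columns form a set $H'$ with $\deg_G(H')>\theta\omega/2$. By~\eqref{eq:conc},
\[
t\mu(H')\ge3\theta\omega/16\ge\theta t\mu(I)/16.
\]
By Lemma~\ref{lem:degree}, removing $H'$ lowers $f(P,Q)$ by at least $\frac34\mu(H')\ge c\theta f(P,Q)/\ell$. Removing the rest of $H$ does not raise it. Initially $f\le C\ell d$, and whenever Step 3 is reached, $f\ge\frac34\mu(I)\ge\omega_0/(4T)\ge1$. Hence there are at most $C\ell^2/\theta<L^{13}/2$ repetitions. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}\label{sec:fit}

By~\eqref{eq:accept}, the removed mass is at most $R/m\le\delta$. A trial reads $O(nm)=O(n^2/s)$ entries, since $r\le n/s$. It takes time $O(nm^2)=O(rn^2/s)$, as does the shortening of the vectors.

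Write $f=f(P,Q)$, and let $f_{a,b}$ be the expectation of $\Phi$ for a sample with $a$ rows and $b$ columns. It is nondecreasing in both indices, it vanishes if either is zero, and $f_{m,m}=f$. Put
\[
e_{ij}=\bar Y_{ij}\,\mathbf 1\{i\in P,\ j\in Q\}-\mathbf v_j^\top\psi(Z)\mathbf u_i,
\]
and let $Z^+$ be the sample extended by row $i$ and column $j$. By~\eqref{eq:res}, the Schur complement of $\Id+\K(Z)$ in $\Id+\K(Z^+)$ is
\[
\begin{pmatrix}1+h_i&e_{ij}\\-e_{ij}&1+h_j\end{pmatrix}.
\]
Adding only the row therefore raises $\Phi$ by $\log(1+h_i)$, and adding only the column raises it by $\log(1+h_j)$. Adding both raises it by $\log((1+h_i)(1+h_j)+e_{ij}^2)$.

Let $i\in I$ and $j\in J$ be uniform and independent of the trial. When we average over $m_1$ and $m_2$, the first differences and the mixed second differences of $f_{a,b}$ telescope. This gives
\begin{equation}\label{eq:tele}
\E\log(1+h_i)\le\frac fm,\qquad \E\log(1+h_j)\le\frac fm,\qquad
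\E\log\Big(1+\frac{e_{ij}^2}{(1+h_i)(1+h_j)}\Big)=\frac f{m^2}.
\end{equation}
We have $\min\{1,t\}\le2\log(1+t)$ for $t\ge0$. The left sides in~\eqref{eq:accept} thus have expectations at most $2f\le R/4$ and $2f/m\le R/(4m)$. By Markov's inequality, a trial is kept with probability at least $1/2$.

If $h_i,h_j\le1$, then $\min\{1,e_{ij}^2\}$ is at most eight times the last logarithm in~\eqref{eq:tele}. Conditioning on~\eqref{eq:accept} at most doubles a nonnegative expectation. For the kept trial, we therefore have
\[
\E\sum_{h_i,h_j\le1}\min\{1,e_{ij}^2\}\le16f|I||J|/m^2.
\]

It remains to bound the effect of shortening. The coordinates of $\mathbf a_i$ with $\sigma_l\le1$ have squared norm at most $h_i$, because $\psi(\sigma_l)\le1/(1+\sigma_l^2)$ for these $l$. The same holds for $\mathbf b_j$ and $h_j$. The Gaussian matrix thus changes $\langle\mathbf a_i,\mathbf b_j\rangle$ by an amount $e'_{ij}$ whose second moment, given the trial, is at most $2h_ih_j/R$. By~\eqref{eq:accept}, the sum of these bounds over the remaining pairs is at most
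\[
\frac2R\cdot\frac{2R|I|}m\cdot\frac{2R|J|}m=\frac{8R|I||J|}{m^2}.
\]
The inequality $\min\{1,(e-e')^2\}\le2\min\{1,e^2\}+2e'^2$ completes the proof. \qed

\section{Proofs for Technical Lemmas}\label{sec:technical}

\subsection{Proof of Lemma~\ref{lem:degree}}

Let $\phi(t)=\sum_{k=0}^K\psi(2^{-k}t)^2$. The degree of row $a$ in $w(Z)$ is $\sum_l\phi(\sigma_l)(p_l)_a^2$, and similarly for columns. Direct calculation gives
\[
\lambda(u)-\lambda(u/2)=\frac{3(1+u^2)}{4+u^2}\,\psi(u)^2,
\]
and the fraction lies in $[3/4,3]$. For $0\le t\le2^K$ we also have $\lambda(2^{-K-1}t)\le\frac14\min\{1,t^2\}\le\frac12\lambda(t)$. Telescoping yields $\frac16\lambda(t)\le\phi(t)\le\frac43\lambda(t)$, which proves (a).

Part (b) follows from $|w(Z)|=\sum_l\phi(\sigma_l)$ and the inequalities
\[
\lambda(t)\le\log(1+t^2)\le C\ell\lambda(t),\qquad \min\{1,t^2\}\le2\lambda(t)\qquad(0\le t\le d/\xi).
\]

For (c), let $E=\Id+Z^\top Z$, and let $Z_X$ consist of the rows in $X$. Then $\Lambda_Z(X)=\tr(E^{-1}Z_X^\top Z_X)$. By concavity of the log-determinant,
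\[
\log\det(E-Z_X^\top Z_X)\le\log\det E-\Lambda_Z(X).
\]
If the rows are identical, then $E^{-1/2}Z_X^\top Z_XE^{-1/2}$ has rank at most one and lies between $0$ and $\Id$, so its trace is at most one. For columns, transpose $Z$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Put $\K=\K(Z)$, $\Gamma=(\Id+\K)^{-1}$, $O=A\cup B$ and $\Lambda=\Lambda_Z(X)$. Let $\K''$ be obtained from $\K_{OO}$ by setting the entries between $A$ and $B$ to zero, and let
\[
\Gamma'=(\Id+\K_{OO})^{-1},\qquad \Gamma''=(\Id+\K'')^{-1}.
\]
The matrices $\Gamma_{OO}$, $\Gamma'$ and $\Gamma''$ are contractions. The difference $E$ of any two has $\|E\|\le2$, and hence
\begin{equation}\label{eq:soft}
\|E\|_F^2\le4\rho(E).
\end{equation}

\paragraph{Removing $X$.} Let $N=\Id-\Gamma=\K\Gamma$. Then $N^\top N=\K^\top\K(\Id+\K^\top\K)^{-1}$, whose diagonal entries are the leverages. The columns of $N$ indexed by $X$ therefore have total squared norm $\Lambda$. In particular, $\|\Gamma_{OX}\|_F^2\le\Lambda$. Splitting the singular values at $1/2$, we can also write $N_{XX}=N_1+N_2$ with $\rank N_1\le4\Lambda$ and $\|N_2\|\le1/2$.

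Both $\Id+\K$ and $\Id+\K_{OO}$ are invertible. By block inversion, $\Gamma_{XX}=\Id-N_1-N_2$ is invertible, and
\[
\Gamma_{OO}-\Gamma'=\Gamma_{OX}\Gamma_{XX}^{-1}\Gamma_{XO}.
\]
The matrix $\Gamma_{XX}^{-1}$ differs from $(\Id-N_2)^{-1}$ by a matrix of rank at most $4\Lambda$, and
\[
\|\Gamma_{OX}(\Id-N_2)^{-1}\Gamma_{XO}\|_F^2\le4\Lambda.
\]
Thus $\rho(\Gamma_{OO}-\Gamma')\le8\Lambda$, and~\eqref{eq:soft} gives $\|\Gamma_{OO}-\Gamma'\|_F^2\le32\Lambda$.

\paragraph{Removing the interaction.} The matrix $\K_{OO}-\K''$ is the direct sum of $\K(Z_{AB})$ and $\K(Z_{BA})$. Since $\Gamma'-\Gamma''=-\Gamma'(\K_{OO}-\K'')\Gamma''$, inequality~\eqref{eq:soft} gives
\[
\|\Gamma'-\Gamma''\|_F^2\le4\rho(\K_{OO}-\K'')=8\big(\rho(Z_{AB})+\rho(Z_{BA})\big).
\]

Finally, $\Gamma''_{AB}=0$, so
\[
\|\Gamma_{AB}\|_F^2\le2\|\Gamma_{OO}-\Gamma'\|_F^2+2\|\Gamma'-\Gamma''\|_F^2.
\]
By~\eqref{eq:res}, the matrix $\Gamma_{AB}$ contains $-\psi(Z)_{AB}$ and $(\psi(Z)_{BA})^\top$ as disjoint submatrices. The claim follows. \qed

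\subsection{Proof of Lemma~\ref{lem:fast}}

Let $\varepsilon=\theta^2/18$, and start with $Z_2=Z$. With high probability, $O(\ell)$ steps of the power method from a Gaussian vector find a unit vector $v$ with $\|Z_2v\|\ge\|Z_2\|/2$; see~\cite{KW}. If $\|Z_2v\|\le\varepsilon/2$, stop. Otherwise replace $Z_2$ by $Z_2(\Id-vv^\top)$ and repeat.

A replacement subtracts $(Z_2v)(Z_2v)^\top$ from $Z_2Z_2^\top$. By concavity of the log-determinant, it lowers $\Phi(Z_2)$ by at least
\[
\frac{\|Z_2v\|^2}{1+\|Z_2\|^2}\ge\frac{\|Z_2v\|^2}{1+4\|Z_2v\|^2}\ge\frac{\varepsilon^2}8.
\]
The number of replacements is therefore $k_0\le8\Phi(Z)/\varepsilon^2=\Ot(|w(Z)|)$. We obtain $Z=Z_1+Z_2$, where $Z_1$ is a sum of $k_0$ known rank-one matrices and $\|Z_2\|\le\varepsilon$. Since $Z_2$ is $Z$ times a contraction,
\[
\|Z_2\|_F^2=\rho(Z_2)\le\rho(Z)\le12|w(Z)|.
\]

For each $0\le k\le K$, put $\K_i=\K(2^{-k}Z_i)$, $\Gamma_1=(\Id+\K_1)^{-1}$ and $\Gamma=(\Id+\K_1+\K_2)^{-1}$. Then
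\[
\Gamma=\Gamma_1-\Gamma_1\K_2\Gamma_1+\Gamma_1\K_2\Gamma\K_2\Gamma_1.
\]
By the Woodbury formula, the first two terms can be computed in time $O(m^2(1+k_0))$. The last term has squared Frobenius norm at most $24\cdot16^{-k}\varepsilon^2|w(Z)|$.

Let $\mathbf p$ list the entries of all the matrices $\psi(2^{-k}Z)$, so that $\|\mathbf p\|^2=|w(Z)|$. By~\eqref{eq:res}, we have computed a vector $\widetilde{\mathbf p}$ with $\|\widetilde{\mathbf p}-\mathbf p\|\le6\varepsilon\|\mathbf p\|$. Define $\widetilde w$ from $\widetilde{\mathbf p}$ as in~\eqref{eq:w}. By the Cauchy--Schwarz inequality,
\[
\sum_{a,b}|\widetilde w_{ab}-w(Z)_{ab}|\le\|\widetilde{\mathbf p}-\mathbf p\|\,\|\widetilde{\mathbf p}+\mathbf p\|\le18\varepsilon|w(Z)|=\theta^2|w(Z)|.
\]
The exact weights vanish on the zero rows and columns of $Z$, so setting $\widetilde w$ to zero there can only reduce the error. \qed

\end{document}
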